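# The Price of Learning the Censorship in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear bandits on the unit ball where the reward of an action $a$ is observed with probability $f(\langle a,u\rangle)$, for a monotone profile $f$ and an unknown direction $u$. This includes the multi-threshold censorship of Guinet, Amin and Jaillet. For every profile that is constant near the poles, and every horizon $T$, we show that the minimax regret is, up to logarithmic factors,
$$\min\Big\{T,\ d\sqrt{T/\bar p},\ \tau+d\sqrt{T/p_{\max}}\Big\}.$$
Here $\bar p$ and $p_{\max}$ are the average and the largest observation probability, and $\tau$ is an explicit transient cost, which can be exponential in $d$. The formula shows that extra censorship can lower the minimax regret from $T^{3/4}$ to $T^{1/2}$. It also shows that rounding a profile to a multi-threshold one, with vanishing relative error, can change the regret by a factor of order $d$.

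## 1 Introduction

A platform often learns the value of a recommendation only when the user follows it. Guinet, Amin and Jaillet [1] model this by a linear bandit whose feedback is censored with a probability that depends monotonically on one linear feature of the action. For the UCB algorithm they give the regret bound $\tilde O(\sqrt{d\,d_{\rm eff}T})$. Their *effective dimension* $d_{\rm eff}\le d/p_{\min}$ does not depend on the horizon. They also find a transient regime in their potential analysis, which they interpret as the correction of an initially misspecified censorship. They give no regret lower bound.

We ask how far the best policy can improve on such a bound, and what the transient must cost. A learner who knows where feedback is plentiful can explore there. A learner who does not must infer that region from the pattern of missing observations, and pays regret to do so. We determine this price.

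### 1.1 Related Work

Without censorship, explore-then-commit policies attain the minimax regret $d\sqrt T$ on the ball [2, 3]. Our Lemmas 3.2 and 3.5 adapt the local Assouad argument and the norm-adaptive exploration of Zhang, Hadiji and Combes [3].

Heteroscedastic bandits [4] and linear partial monitoring [5] trade regret for informative actions, but the learner is told which actions are informative. Unknown noise levels are studied for pure exploration in [6] and for regression with paid features in [7].

The censorship indicators form a Bernoulli single-index model, so the closest technical work is that of Rajaraman, Han, Jiao and Ramchandran [8] on ridge bandits. They exhibit a burn-in plateau, improve the correlation with the hidden direction using increments of the link at scale $d^{-1/2}$, and prove lower bounds by tracking information. We use all three ideas. In their model the link is the reward, so every burn-in round has constant regret. In ours the reward has its own parameter, and the learner can probe $u$ while playing almost optimally. Counting rounds therefore does not determine the regret (Cor. 4.3).

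For halfspace learning, the cost $1/\mu$ of finding a cap of measure $\mu$ is classical [9, 10]. Diakonikolas, Kane and Ma [11] learn such a halfspace with $\tilde O(1/\mu+d)$ membership queries. Our policy follows their pattern of a blind search followed by localized queries.

We know of no earlier regret lower bound that accounts for learning the censorship direction.

### 1.2 Summary of Results

In Sec. 3 we define the transient cost $\tau$ and prove matching bounds (Thm. 3.1). Their constants do not depend on the number of thresholds.

In Sec. 4 we evaluate the formula on multi-threshold models. With one threshold, the rate $d\sqrt{T/p_{\min}}$ can remain optimal for exponentially many rounds, although $d\sqrt{T/p_{\max}}$ is eventually attainable (Cor. 4.1). We then show that the minimax regret is neither monotone in the profile (Cor. 4.2) nor stable under multi-threshold approximation (Cor. 4.3).

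## 2 Problem Setup and Background

**Bandit Model:** Let $d\ge4$ and $T\ge2$. In each round the learner picks $a_t$ in the unit ball $\mathbb B_d$. The reward is $\langle a_t,\theta^\star\rangle$ plus independent $N(0,1)$ noise, where $\theta^\star\in\mathbb B_d$ is unknown. The gap of an action is $\Delta(a)=\|\theta^\star\|-\langle a,\theta^\star\rangle$.

**Information Structure:** The learner sees a Bernoulli indicator with mean $p(a_t)=f(\langle a_t,u\rangle)$, and sees the reward only if the indicator is 1. We call $\langle a,u\rangle$ the *index* of $a$. The unit vector $u$ is unknown.

The *profile* $f:\mathbb R\to[0,1]$ is known, nondecreasing and not identically zero. It is constant on $(-\infty,-\bar s]$ and on $[\bar s,\infty)$, for a fixed $\bar s<1$. The multi-threshold models of [1] are the step profiles, after reversing the sign of $u$. Each satisfies the last condition for some $\bar s$.

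**Performance Criterion:** The minimax regret is
$$R^\star_f(T)=\inf_\pi\ \sup_{\theta^\star,u}\ \mathbb E\sum_{t=1}^T\Delta(a_t).$$

### 2.1 Notations

Let $X$ be a coordinate of a uniform point on the unit sphere of $\mathbb R^d$. Set
$$\mu(z)=\mathbb P(X\ge z),\qquad \bar p=\mathbb Ef(X),\qquad p_{\min}=f(-1),\qquad p_{\max}=f(1),\qquad \Lambda=\log(dT).$$
We use the variance-stabilized profile $g=\arcsin\sqrt f$ and write $H(z)=g(z)-g(-z)$. The modulus of continuity of $g$ on an interval $J$ is
$$\omega(J,\ell)=\sup\{g(w')-g(w):\ w,w'\in J,\ 0\le w'-w\le\ell\}.$$
Positive constants $c,C,C_1,\dots$ depend only on $\bar s$. The symbol $\asymp$ hides such constants, and $\tilde O,\tilde\Theta$ also hide powers of $\Lambda$.

## 3 Minimax Regret

### 3.1 Transient Cost and Regret Bounds

Two rates of information about $u$ enter the result. The first is the rate of a blind search:
$$\mathcal I=\sup_{z\ge0}\mu(z)H(z)^2 .$$

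To motivate the second, suppose the learner knows a unit action $e$ with gap $\epsilon$ and index $x$. Suppose it also knows a unit vector orthogonal to $e$ with index $y$. An action at angle $\varphi$ from $e$ costs about $\epsilon+1-\cos\varphi$, and its index can be placed anywhere in
$$J_\varphi=[\,x\cos\varphi-y\sin\varphi,\ \ x\cos\varphi+y\sin\varphi\,].$$
The unexplored part of $u$ moves this index by about $\sin\varphi/\sqrt d$. This suggests measuring the information per unit of regret by
$$\Gamma_\epsilon(x,y)=\sup_{0\le\varphi\le\pi}\frac{\omega\big(J_\varphi,\ \sin\varphi/\sqrt d\big)^2}{\epsilon+1-\cos\varphi}.$$
Doubling $y$ takes about $dy^2$ nats, and finding $e$ has its own price. We accordingly define
$$\tau_\epsilon=\frac1{\mathcal I}+\sup_{|x|\le1,\ 0<y\le1}\frac{dy^2}{\mathcal I+\Gamma_\epsilon(x,y)},\qquad \tau=\inf_{0<\epsilon\le1}\Big\{\tau_\epsilon+\frac{d^2}{\bar p}\Big(\frac1\epsilon-1\Big)\Big\}.$$
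The *transient cost* $\tau$ depends only on $f$ and $d$, and is infinite for constant $f$. Directly from the definition,
$$1/\mathcal I\le\tau\le(d+1)/\mathcal I. \tag{1}$$

**Theorem 3.1.** *Let $\Psi=\min\{T,\ d\sqrt{T/\bar p},\ \tau+d\sqrt{T/p_{\max}}\}$. For every profile, dimension and horizon,*
$$c\,\Lambda^{-4}\,\Psi\ \le\ R^\star_f(T)\ \le\ C\,\Lambda^{6}\,\Psi .$$

Except in Lemma 3.2, the intermediate results below assume that $T$ exceeds a constant. Smaller horizons are absorbed in $c$ and $C$.

### 3.2 Limits on Self-Correction

Fix $n\le T$ and a unit vector $e$. Write $a^\perp$ for the projection of $a$ onto $e^\perp$, and set $D_t=1-\langle a_t,e\rangle$. A policy is *$B$-frugal* if it always satisfies $\sum_{t\le n}D_t\le B$.

When $\theta^\star$ is near $e/2$, a policy with small regret must be nearly frugal. The first lemma turns this into a reduction.

**Lemma 3.2.** *Let $u$ have any fixed law, and let $0<B\le\frac12\min\{n,d\sqrt{n/q}\}$. Suppose that, for every $\theta^\star$, every $B$-frugal policy satisfies*
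$$\mathbb P\Big(\sum_{t\le n}p(a_t)D_t\le qB\Big)\ge0.9. \tag{2}$$
*Then $R^\star_f(T)\ge B/1600$.*

It remains to show that frugal policies cannot find the lightly censored actions. Let $\mathcal U_x$ be the law of $u=xe+\sqrt{1-x^2}\,v$, where $v$ is uniform on the unit sphere of $e^\perp$. The next two lemmas correspond to the two terms of $\tau_\epsilon$.

**Lemma 3.3.** *There is an $x$ such that, under $\mathcal U_x$, condition (2) holds with $q=C\Lambda(\bar p+1/T)$ whenever $B\le c/(\Lambda^3\mathcal I)$.*

**Lemma 3.4.** *There is a constant $C_1\ge1$ with the following property. Let $|x|\le1$ and $0<y,\epsilon\le1$ satisfy*
$$dy^2\ge C_1\Lambda\qquad\text{and}\qquad(B+n\epsilon)\,\Gamma_\epsilon(x,y)\le c\,dy^2/\Lambda^2 .$$
*Then, under $\mathcal U_x$, condition (2) holds with $q=f(\sqrt{x^2+y^2})$.*

The difficulty in Lemma 3.4 is that the posterior of $u$ may be irregular. We avoid it by predicting each index with a perceptron and charging separately for a description of the perceptron's mistakes.

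### 3.3 A Matching Policy

The policy finds a near-optimal action, learns $u$ approximately by perturbing that action, and then restarts its exploration in the least censored cap. Its first and last steps use the same routine.

**Lemma 3.5.** *Suppose the learner is given $q>0$ and a law on $\mathbb B_d$ with $\mathbb E[p(a)aa^\top]\succeq(q/d)\mathbb I_d$. For $\epsilon\in[1/T,1]$, with probability at least $1-1/T$ it can find a unit vector $e$ with $\Delta(e)\le2\epsilon$, at regret at most $C\Lambda^2d^2/(q\epsilon)$. In particular, it can achieve expected regret $C\Lambda^2d\sqrt{T/q}$ over $T$ rounds.*

The middle step uses only the indicators. Let $\kappa=(1-\bar s)/4$.

**Proposition 3.6.** *Suppose $d\le T$, $\epsilon\in[1/T,1]$ and $\tau_\epsilon\le T$. Given a unit vector $e$ with $\Delta(e)\le4\epsilon$, the learner can find, at regret at most $C\Lambda^6\tau_\epsilon$, a two-dimensional subspace that is within distance $\kappa$ of $u$ with probability at least $1-1/T$.*

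The learner does not know the best angle $\varphi$. It tries all dyadic scales and adds the resulting estimates. By monotonicity of $f$, a useless scale adds noise but never a signal of the wrong sign.

## 4 Multi-threshold Models

### 4.1 Temporal Dynamics of the Effective Dimension

Write the minimax regret in the form $\sqrt{d\,d_{\rm eff}T}$ used in [1]. When $\tau\ge d^2/\bar p$, Thm. 3.1 gives three regimes after an initial period of linear regret.

| Regime | Horizon | Regret | $d_{\rm eff}$ |
|---|---|---|---|
| Uninformed | $d^2/\bar p\le T\le\bar p\tau^2/d^2$ | $d\sqrt{T/\bar p}$ | $d/\bar p$ |
| Transient | $\bar p\tau^2/d^2\le T\le p_{\max}\tau^2/d^2$ | $\tau$ | $\tau^2/(dT)$ |
| Steady state | $T\ge p_{\max}\tau^2/d^2$ | $d\sqrt{T/p_{\max}}$ | $d/p_{\max}$ |

No horizon-independent effective dimension is therefore tight in general.

**Corollary 4.1.** *Let $f=p_-$ below a threshold $s\in(0,\bar s]$, and $f=p_+>p_-$ from $s$ on. Then*
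$$R^\star_f(T)=\tilde\Theta\Big(\min\Big\{T,\ \ d\sqrt{\frac{T}{p_-+\mu(s)p_+}},\ \ \frac1{\mu(s)p_+}+d\sqrt{\frac T{p_+}}\Big\}\Big).$$

Take $p_+=1$ and $p_-\ge\mu(s)$. Then the rate $\min\{T,d\sqrt{T/p_{\min}}\}$ cannot be improved before the horizon $p_{\min}/(d\mu(s))^2\ge p_{\min}e^{ds^2}/d^2$. This holds although a spanning set of uncensored actions is available in every round.

### 4.2 Evaluating the Gain from Censorship

Missing observations carry information about $u$, so withholding feedback can help the learner.

**Corollary 4.2.** *Let $m=\mu(1/2)$ and $T=\lceil m^{-4/3}\rceil$. Let $f=m^{2/3}$ below $1/2$ and $f=1$ from $1/2$ on. Let $\tilde f(z)=f(z)\mathbf 1\{z\ge0\}$, so that $\tilde f\le f$. Then*
$$R^\star_f(T)=\tilde\Theta(T^{3/4}),\qquad R^\star_{\tilde f}(T)=\tilde\Theta(T^{1/2}).$$
*The exponent of this gain is optimal: any two profiles $\tilde f\le f$ satisfy $R^\star_f/R^\star_{\tilde f}=\tilde O(dT^{1/4})$.*

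In [1], multi-threshold models are motivated as approximations of generalized linear ones. For the minimax regret, even a very accurate approximation can fail.

**Corollary 4.3.** *Let $\sqrt d$ be a large even integer and $T=d^8$. On $[-\frac12,\frac12)$ set*
$$g(z)=\frac1d+\frac z{d^2},\qquad \tilde g(z)=g\big(\lfloor z\sqrt d\rfloor/\sqrt d\big).$$
*Extend both by a constant to the left and by $\pi/2$ to the right. The corresponding profiles satisfy $1\le f/\tilde f\le1+O(d^{-3/2})$, yet*
$$R^\star_f(T)=\tilde\Theta(d^6),\qquad R^\star_{\tilde f}(T)=\tilde\Theta(d^5).$$

The two profiles have the same $\bar p$, $p_{\max}$ and $\mathcal I$ up to constants, and they attain opposite ends of (1). On the staircase, the learner can reach a nearby jump with a small and cheap deviation from its best action.

## 5 Concluding Remarks

We have determined, at every horizon, the regret caused by not knowing the direction of a monotone radial censorship. The lower bound also applies when the profile is unknown, and when an adversary chooses the action sets as in [1]. The upper bound uses knowledge of the profile and access to the whole ball. We have not optimized the logarithms or tracked the dependence on $\bar s$. Whether one policy can attain Thm. 3.1 for all profiles at once remains open.

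## A Preliminaries

**Spheres.** The density of $X$ is $c_d(1-z^2)^{(d-3)/2}$, with $c_d\asymp\sqrt d$. We use three standard facts:

- $\mu(z)\le e^{-dz^2/2}$ for $z\ge0$.
- The mean and the median of $|X|$ are $\asymp d^{-1/2}$.
- $\mu(K/\sqrt d)\ge c(K)>0$ whenever $K/\sqrt d\le1/4$.

They also hold for $X'$, the analogue of $X$ in dimension $d-1$.

The projection of a uniform unit vector onto a plane has length at least $z$ with probability $\Phi(z)=(1-z^2)^{(d-2)/2}$. We have
$$\Phi(z)\le C\sqrt\Lambda\,\mu(z)+e^{-4\Lambda}\qquad(0\le z\le\bar s). \tag{3}$$
Indeed, if $\Phi(z)>e^{-4\Lambda}$ then $dz^2\le16\Lambda$. The log-density of $X$ is then $C\sqrt{d\Lambda}$-Lipschitz on $[z,\,z+(1-\bar s)/(2\sqrt{d\Lambda})]$. Integrating the density over this interval gives (3).

For $a\in\mathbb B_d$ and unit vectors $b,b'$, lifting $a$ to the unit sphere of $\mathbb R^{d+1}$ gives
$$\|a-b\|^2\le2(1-\langle a,b\rangle),\qquad 1-\langle a,b'\rangle\le2(1-\langle a,b\rangle)+2(1-\langle b,b'\rangle). \tag{4}$$

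**Bernoulli laws.** Write $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For Bernoulli laws with means $f(z)$ and $f(z')$,
$$\mathrm{Hel}^2=2-2\cos\big(g(z)-g(z')\big)\asymp\big(g(z)-g(z')\big)^2 .$$

To *$h$-estimate* an action $a$, play it $\lceil C\Lambda/h^2\rceil$ times and apply $\arcsin\sqrt{\cdot}$ to the mean indicator. By Chernoff's bound and $\mathrm{KL}\ge\mathrm{Hel}^2$, the result differs from $g(\langle a,u\rangle)$ by less than $h$, except with probability $e^{-10\Lambda}$. The probability that it exceeds a given level is nondecreasing in the index of $a$.

If $dP/dQ\le V$, then $\mathrm{KL}(P\|Q)\le(2+\log V)\mathrm{Hel}^2(P,Q)$ [12]. For the smoothed profile $f_T=(1-2T^{-2})f+T^{-2}$, this gives
$$\mathrm{KL}\big(\mathrm{Ber}(f(z))\,\|\,\mathrm{Ber}(f_T(z'))\big)\le C\Lambda\big[(g(z)-g(z'))^2+T^{-2}\big]. \tag{5}$$

**Random sums.** Let $(Y_i,v_i)$ be at most $e^{4\Lambda}$ independent pairs. Suppose $Y_i\in\{0,1\}$ and $v_i$ is uniform on the unit sphere of a subspace of dimension at least $d-1$. Let $Z=\sum Y_iv_i$ and $M\ge\max\{\Lambda,\sum\mathbb EY_i\}$. For fixed $b\in\mathbb B_d$, with probability at least $1-e^{-4\Lambda}$,
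$$\|Z-\mathbb EZ\|\le C\sqrt{M\Lambda},\qquad|\langle Z-\mathbb EZ,b\rangle|\le C\Lambda\sqrt{M/d}. \tag{6}$$
The first bound is Bernstein's inequality in Hilbert space [13]. The second is the scalar inequality, after truncating $\langle v_i,b\rangle$ at $C\sqrt{\Lambda/d}$.

## B Proof of Sec. 3.2 - Lower Bound

### B.1 Proof of Lemma 3.2

Fix an orthonormal basis of $e^\perp$, and let $\sigma$ be a uniform sign vector in this basis, independent of $u$. Set
$$\theta^\star=\tfrac12e+\delta\sigma,\qquad\delta^2=\frac B{100\,n(d-1)},\qquad a^\star=\theta^\star/\|\theta^\star\|.$$
Then $\frac12\le\|\theta^\star\|\le1$ and $1-\langle e,a^\star\rangle\le2\delta^2(d-1)$. By (4),
$$D_t\le4\Delta(a_t)+4\delta^2(d-1).$$

Consider a policy whose Bayes regret over $n$ rounds is at most $B/100$, since otherwise we are done. It has $\mathbb E\sum D_t\le0.08B$. With probability at least $0.92$ it therefore agrees with its frugal version, which switches permanently to $e$ rather than exceed the budget.

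Let $\varsigma$ be the first $t$ with $\sum_{j\le t}p(a_j)\|a_j^\perp\|^2>2qB$. Since $\|a_j^\perp\|^2\le2D_j$, condition (2) gives $\mathbb P(\varsigma\le n)\le1/4$.

Consider the joint law of $u$ and the history, stopped just before the feedback of round $\min\{\varsigma,n\}$. The divergence between these laws under $\sigma$ and under $\sigma$ with its $i$-th sign flipped is
$$2\delta^2\,\mathbb E_\sigma\sum_{t<\min\{\varsigma,n\}}p(a_t)a_{t,i}^2 .$$
Its average over $i$ is at most $4\delta^2qB/(d-1)\le1/32$. By Pinsker's inequality, the average total variation distance is at most $1/8$.

Hence, for each $t\le n$ and on average over $i$, we have $\mathbb P(t<\varsigma,\ \sigma_ia_{t,i}>0)\le9/16$. It follows that $\mathbb P(\sigma_ia_{t,i}\le0)\ge1/8$ on average. Finally,
$$\Delta(a_t)\ge\tfrac12\|\theta^\star\|\,\|a_t-a^\star\|^2\ge\tfrac12\delta^2\,\#\{i:\sigma_ia_{t,i}\le0\}.$$
The Bayes regret is thus at least $n\delta^2(d-1)/16=B/1600$. ∎

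### B.2 Proof of Lemma 3.3

**Choice of $x$.** Let $z_0$ be the median of $|X|$, so that $H(z_0)^2\le4\mathcal I$. Consider the points $x\in[-z_0,z_0]$ for which $|g(z)-g(x)|>\lambda|z-x|$ at some $z\in[-z_0,z_0]$. By the weak-type maximal inequality on the line, they have measure at most $2H(z_0)/\lambda$. Hence some $|x|\le z_0/2$ satisfies
$$|g(z)-g(x)|\le C\sqrt{d\,\mathcal I}\ |z-x|\qquad\text{for all }|z|\le z_0. \tag{7}$$

**A fixed action.** Fix $a$ and let $D=1-\langle a,e\rangle$. We claim that under $\mathcal U_x$,
$$\mathbb E\big(g(\langle a,u\rangle)-g(x)\big)^2\le C\Lambda^3\mathcal ID+Ce^{-4\Lambda},\qquad\mathbb E\,p(a)\le C\sqrt\Lambda\,\bar p+Ce^{-4\Lambda}. \tag{8}$$
Write $\langle a,u\rangle=(1-D)x+\|a^\perp\|\sqrt{1-x^2}\,X'$.

Suppose first that $D\le c/\Lambda$. Outside an event of probability $2e^{-4\Lambda}$,
$$|\langle a,u\rangle-x|\le C\sqrt{D\Lambda/d}\le z_0/2 .$$
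Then (7) gives the first bound in (8).

For any $D$, both $|x|$ and $|\langle a,u\rangle|$ are at most $W=\sqrt{x^2+(1-x^2)X'^2}$. This is the length of a planar projection of a uniform unit vector, conditioned on its first coordinate being $x$. It increases with $|x|$, and $|x|$ is below the median. So $\mathbb P(W\ge z)\le2\Phi(z)$.

The functions $H$ and $f$ are nondecreasing and constant beyond $\bar s$. Therefore (3) gives, for every $\lambda>0$,
$$\mathbb P(H(W)^2>\lambda)\le C\sqrt\Lambda\,\mathcal I/\lambda+2e^{-4\Lambda},$$
$$\mathbb P(f(W)>\lambda)\le C\sqrt\Lambda\,\mathbb P(f(X)>\lambda)+2e^{-4\Lambda}.$$
Integrating the first inequality over $[e^{-4\Lambda},\pi^2/4]$ gives $\mathbb EH(W)^2\le C\Lambda^{3/2}\mathcal I+Ce^{-4\Lambda}$. This proves the first bound in (8) for $D>c/\Lambda$. Integrating the second inequality proves the second bound.

**Change of measure.** Let $\mathbb Q$ be the model in which every indicator has mean $f(x)$. Under $\mathbb Q$ the actions are independent of $u$. Let $h_t^2$ be the squared Hellinger distance between the two conditional laws of the $t$-th indicator. By (8) and frugality,
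$$\mathbb E_{\mathbb Q}\sum_{t\le n}h_t^2\le C\Lambda^3\mathcal IB+CTe^{-4\Lambda}\le10^{-6}.$$

Stop before the feedback of the first round in which this sum exceeds $10^{-4}$. Under $\mathbb Q$, this happens with probability at most $0.01$. Let $\mathcal L$ be the likelihood ratio of $\mathbb P$ to $\mathbb Q$ on the stopped histories, including $u$. The variable $\sqrt{\mathcal L}/\prod_t(1-h_t^2/2)$ has $\mathbb Q$-mean one, so $\mathbb E_{\mathbb Q}\sqrt{\mathcal L}\ge1-10^{-4}/2$. The stopped laws are therefore within $0.01$ in total variation.

It follows that $\mathbb P(A)\le\mathbb Q(A)+0.02$ for every event $A$. By (8) and Markov's inequality, $\mathbb Q\big(\sum f(\langle a_t,u\rangle)D_t>qB\big)\le0.05$. This proves (2). ∎

### B.3 Proof of Lemma 3.4

Condition on the reward noise and the policy's internal randomness. Each action is then a function of the earlier indicators. Let $b_t=a_t^\perp/\|a_t^\perp\|$, or $b_t=0$ if $a_t^\perp=0$.

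It suffices to show that, with probability at least $0.9$, we have $|\langle b_t,v\rangle|\le y$ for all $t\le n$. Every index is then at most $\sqrt{x^2+y^2}$.

**An observer.** Let $\gamma^2=A\Lambda/d$ for a large constant $A\le C_1$, and let $N=\lceil y^2/\gamma^2\rceil\le2y^2/\gamma^2$. An observer who knows $v$ maintains a vector $\hat v$, initially zero. Before the feedback of round $t$, it does the following.

1. If $|\langle b_t,v\rangle|>y$, it halts and outputs $b_t$.
2. While $|\langle b_t,v-\hat v\rangle|>\gamma$, it adds $\pm\gamma b_t$ to $\hat v$, using the sign of this inner product. At the $N$-th update overall, it halts and outputs $\hat v/\|\hat v\|$.

Each update lowers $\|v-\hat v\|^2$ by at least $\gamma^2$. After $N$ updates, $\|v-\hat v\|^2\le1-y^2$. So in both cases the output $b$ satisfies $|\langle b,v\rangle|\ge y$. It is enough to bound the probability of halting.

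The observer's *record* lists the round and sign of each update, and the halting round if there is one. There are at most $(2n+1)^N(n+1)\le\exp(Cdy^2/A)$ records. The record and the indicators determine all actions, all values of $\hat v$ and the output, without access to $v$.

**Predicted indices.** For a round before halting, define $\varphi_t\in[0,\pi]$ by $\cos\varphi_t=\langle a_t,e\rangle$, and set
$$\hat z_t=x\cos\varphi_t+\|a_t^\perp\|\sqrt{1-x^2}\ \mathrm{clip}_{[-y,y]}\langle b_t,\hat v\rangle .$$
Both $\hat z_t$ and $\langle a_t,u\rangle$ lie in $J_{\varphi_t}$, and they differ by at most $\gamma\sin\varphi_t$. Splitting the segment between them into $\lceil\sqrt{A\Lambda}\rceil$ equal pieces gives
$$\big(g(\langle a_t,u\rangle)-g(\hat z_t)\big)^2\le4A\Lambda\,\Gamma_\epsilon(x,y)\,(\epsilon+D_t).$$

**Change of measure.** Define a law $\mathbb Q$ as follows. Draw $v$ uniformly, and draw a record uniformly and independently of $v$. Then draw the indicators preceding its halting round sequentially, with means $f_T(\hat z_t)$.

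Under the true law $\mathbb P$, both $\hat z_t$ and the decision to halt in round $t$ are determined by $v$ and the earlier indicators. The chain rule and (5) therefore give
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{Cdy^2}A+CA\Lambda^2\,\Gamma_\epsilon(x,y)(n\epsilon+B)+C\le\frac{dy^2}{100}.$$
For the last step, choose $A$ first, and then the constants $C_1$ and $c$ in the statement.

Under $\mathbb Q$ the output is independent of $v$, with undefined outputs read as zero. Let $E$ be the event that there is an output $b$ with $|\langle b,v\rangle|\ge y$. Then $\mathbb Q(E)\le2e^{-(d-1)y^2/2}\le e^{-dy^2/4}$. By data processing,
$$\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{dy^2/4}\le0.1 .\qquad∎$$

### B.4 Statement and Proof of Lemma B.1

**Lemma B.1.** *Let $|x|\le1$, $d^{-1/2}\le y\le1$ and $q=f(\sqrt{x^2+y^2})$. Then either $q\le8\bar p$, or $\Gamma_\epsilon(x,y)\ge qy^2/(108d)$ for every $\epsilon\le1$.*

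*Proof.* Let $\varrho=\sqrt{x^2+y^2}$ and suppose $q>8\bar p$. Then $q>4f(0)$, so $g(\varrho)-g(0)\ge\sqrt q/2$.

Let $\ell=y/(\varrho\sqrt d)$. For each $z\in[0,\varrho]$, the window $[z-\ell,z]$ lies in some $J_\varphi$ with $\sin\varphi\ge y/\varrho$. For $z\le y$, take $\varphi=\pi/2$. For $z>y$, move $\varphi$ from $\pi/2$ to the argument of $(x,y)$. The right endpoint of $J_\varphi$ moves continuously from $y$ to $\varrho$, and its length stays at least $2y^2/\varrho\ge\ell$.

At most $3\sqrt d/y$ such windows cover $[0,\varrho]$. On one of them, $g$ increases by at least $y\sqrt q/(6\sqrt d)$. The denominator in $\Gamma_\epsilon$ is at most 3, which gives the claim. ∎

### B.5 Proof of the Lower Bound in Thm. 3.1

Condition (2) always holds for $q=p_{\max}$. Lemma 3.2 with $n=T$ thus gives
$$R^\star_f\ge c\min\{T,d\sqrt{T/p_{\max}}\}\ge c .$$
This also settles bounded $T$. It remains to prove $R^\star_f\ge cR_0/\Lambda^4$, where $R_0=\min\{T,d\sqrt{T/\bar p},\tau\}$.

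For a large constant $C_2$, and then a small constant $c_2$, set
$$B=\frac{c_2R_0}{\Lambda^4},\qquad\epsilon=\min\Big\{1,\frac{2d^2}{\bar pR_0}\Big\},\qquad n=\Big\lceil\frac{2B}\epsilon\Big\rceil,\qquad q=C_2\Lambda\Big(\bar p+\frac{d^2}{R_0}\Big).$$
We may assume $B\ge1$. Since $R_0/\epsilon\le T$, we have $2B\le n\le T$ and $n\epsilon\le3B$. Both $d^2n/\bar p$ and $nR_0$ are at least $BR_0$, so
$$d^2n/q\ge BR_0/(2C_2\Lambda)\ge4B^2 .$$
Lemma 3.2 therefore applies once we verify (2). The choice of $\epsilon$ ensures $\tau_\epsilon\ge\tau-R_0/2\ge R_0/2$.

- **Case 1:** $1/\mathcal I\ge R_0/(8C_1\Lambda)$. Lemma 3.3 gives (2).
- **Case 2:** $1/\mathcal I<R_0/(8C_1\Lambda)$. Then some $(x,y)$ satisfies $dy^2/(\mathcal I+\Gamma_\epsilon(x,y))\ge R_0/4$. Hence $dy^2\ge C_1\Lambda$ and $\Gamma_\epsilon(x,y)\le4dy^2/R_0$, so Lemma 3.4 applies. By Lemma B.1,
$$f(\sqrt{x^2+y^2})\le\max\{8\bar p,\ 432d^2/R_0\}\le q,$$
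which gives (2). ∎

## C Proof of Sec. 3.3 - Upper Bound

We analyze each procedure as if it ran to completion. Interrupting it at time $T$ only lowers its regret.

### C.1 Proof of Lemma 3.5

In epoch $i=0,1,\dots$, set $\delta_i=2^{-i}$ and draw $n_i=\lceil C\Lambda d^2/(q\delta_i^2)\rceil$ actions from the given law. Let $\hat\theta_i$ be the least-squares estimate from the observed rewards.

By the matrix Chernoff bound [14], the observed design matrix dominates $\frac{n_iq}{2d}\mathbb I_d$, except with probability $de^{-n_iq/(8d)}$. Given the design, the estimation error is Gaussian. So with probability at least $1-1/T$, we have $\|\hat\theta_i-\theta^\star\|\le\delta_i$ for all $i\le\lceil\log_2T\rceil$.

Stop at the first $i$ with $\delta_i\le\epsilon$ or $\delta_i^2\le\epsilon\|\hat\theta_i\|$. Return $e=\hat\theta_i/\|\hat\theta_i\|$, or any unit vector if $\hat\theta_i=0$. The directions of $\hat\theta_i$ and $\theta^\star$ differ by at most $2\delta_i/\max\{\|\hat\theta_i\|,\|\theta^\star\|\}$. Hence
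$$\Delta(e)\le\min\{2\delta_i,\ 2\delta_i^2/\|\hat\theta_i\|\}\le2\epsilon .$$

If epoch $i$ is reached, then $\|\theta^\star\|\le8\delta_i^2/\epsilon$. That epoch costs at most $2n_i\|\theta^\star\|\le C\Lambda d^2/(q\epsilon)$, and there are at most $C\Lambda$ epochs.

For the last claim, take $\epsilon=d/\sqrt{qT}$ and commit to $e$. If this $\epsilon$ exceeds 1, the claim is trivial. ∎

### C.2 Proof of Prop. 3.6

Let $x=\langle e,u\rangle$ and $y_1=\sqrt{8\Lambda/d}$. The procedure runs stages $y=y_1,2y_1,4y_1,\dots$, ending with the first $y\ge\kappa/32$. Each stage computes a vector $Z\in e^\perp$ and sets $b=Z/\|Z\|$, with $b$ an arbitrary unit vector of $e^\perp$ if $Z=0$. The output is the span of $e$ and the last $b$.

The regret bounds below hold surely. For correctness we may assume $\|u^\perp\|>\kappa$, since otherwise any plane containing $e$ works.

**Progress in one stage.** Let $M_y=C_3\Lambda^3dy^2$ for a large constant $C_3$. In stage $y$, we will take $Z$ to be the projection onto $e^\perp$ of a sum as in (6), with
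$$M\ge M_y,\qquad\mathbb EZ=Su^\perp,\qquad S\ge\frac{cM}{\Lambda\sqrt d}. \tag{9}$$
Since $dy^2\ge\Lambda$, inequality (6) then gives
$$\|Z-Su^\perp\|\le\frac{S\kappa^2}{32y},\qquad|\langle Z-Su^\perp,u^\perp\rangle|\le\frac{S\kappa^2}2 .$$
Consequently,
$$\langle b,u\rangle\ge\frac{\|u^\perp\|^2/2}{\|u^\perp\|+\kappa^2/(32y)}\ge\min\Big\{\frac\kappa4,\,8y\Big\},\qquad\mathrm{dist}\big(u,\mathrm{span}(e,b)\big)\le\frac{\kappa^2}{32y}.$$
Thus every stage $y>y_1$ starts with $\langle b,u\rangle\ge4y$, and the final distance is at most $\kappa$. It remains to arrange (9).

**First stage.** Pick $z$ with $\mu(z)H(z)^2\ge\mathcal I/2$. Since $\mathcal I\ge1/T$, we have $\mu(z)\ge c/T$. Suppose $g(z)-g(0)\ge H(z)/2$. The other case is symmetric, using the actions $-v_i$ and the reversed test.

Draw $N=\lceil2M_{y_1}/\mu(z)\rceil$ uniform unit vectors $v_i$, and $(H(z)/4)$-estimate each. Set $Y_i=1$ if the estimate exceeds $g(0)+H(z)/4$, and $Y_i=0$ otherwise.

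Then $\mathbb P(Y_i=1\mid v_i)=\psi(\langle v_i,u\rangle)$ for a nondecreasing $\psi$. This function is at most $e^{-10\Lambda}$ on negative indices, and $\bar\psi=\mathbb E\psi(X)\ge\mu(z)/2$. By symmetry, $\mathbb E[Y_iv_i]=\mathbb E[X\psi(X)]\,u$. Chebyshev's association inequality on $\{X>0\}$ gives
$$\mathbb E[X\psi(X)]\ge\mathbb E|X|\,(\bar\psi-e^{-10\Lambda})-e^{-10\Lambda}\ge c\bar\psi/\sqrt d .$$
So (9) holds with $M=N\bar\psi$. The regret of this stage is at most $CN\Lambda/H(z)^2\le C\Lambda^5/\mathcal I$.

**Later stages: a steep window exists.** Indices $z\ge y_1$ have $\mu(z)H(z)^2\le Ce^{-4\Lambda}<\mathcal I$. Using $\varphi=\pi/2$, we obtain
$$\mathcal I\le H(y_1)^2\le C\Lambda\,\omega([-y,y],d^{-1/2})^2\le C\Lambda\,\Gamma_\epsilon(x,y).$$
The definition of $\tau_\epsilon$ now gives
$$\Gamma_\epsilon(x,y)\ge c_3\,dy^2/(\Lambda\tau_\epsilon). \tag{10}$$

Let $k=\lceil\log_2T\rceil\asymp\Lambda$. For each $\rho\in\{2^{-1},\dots,2^{-k}\}$ and each sign, define the rectangle
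$$\mathcal K=\{\pm\alpha e+\beta b:\ \alpha\ge0,\ \ 1-4\rho^2\le\alpha^2\le1-\rho^2,\ \ |\beta|\le\rho/2\}.$$
Give it the weight $r=\epsilon+\rho^2$ for the plus sign and $r=1$ for the minus sign. Set
$$\ell=\frac{2\rho}{\sqrt d},\qquad h^2=\frac{c_3\,dy^2\,r}{16\Lambda\tau_\epsilon}.$$
For $a\in\mathcal K$ and a unit vector $v\perp e$, both $a$ and $a+\rho v/2$ lie in $\mathbb B_d$. By (4), their gaps are at most $Cr$.

Take an angle $\varphi$ whose ratio exceeds $\Gamma_\epsilon(x,y)/2$. Call *good* the rectangle with the sign of $\cos\varphi$ and with $\rho\le\sin\varphi\le2\rho$. If $\sin\varphi<2^{-k}$, use $\rho=2^{-k}$ instead. In both cases $\epsilon+1-\cos\varphi\ge r/2$.

The indices of the good rectangle cover $J_\varphi$. Indeed, they cover $\pm\alpha x+[-2\rho y,2\rho y]$ for every admissible $\alpha$. In the first case, take $\alpha=|\cos\varphi|$. In the second, take $\alpha=\sqrt{1-\rho^2}$, which is within $\rho^2\le\rho y$ of $|\cos\varphi|$.

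By (10), these indices therefore contain a window of length at most $\ell$ on which $g$ increases by at least $2h$.

**Later stages: locating a steep window.** For a given rectangle, call a level $L$ *sharp* if some $w$ satisfies
$$g(w)\le L-h\qquad\text{and}\qquad g(w+\ell)\ge L+h .$$
The learner knows the sharp levels, and skips rectangles that have none. In particular, $h\le\pi/4$ on the remaining rectangles. On each of them it proceeds as follows.

1. It $h$-estimates the four corners.
2. It picks a sharp level $L$ strictly between the smallest and largest estimates. If there is none, it skips the rectangle.
3. It bisects the segment between these two corners, using $h$-estimates. It keeps one endpoint estimated above $L$ and one estimated at most $L$, until they are within distance $\ell$.

Let $a_{\mathcal K}$ be the final endpoint estimated above $L$.

Assume that all these estimates are accurate. The good rectangle is not skipped, because the midpoint of the values of $g$ at the ends of its window qualifies in step 2. Let $w$ witness that the chosen $L$ is sharp. An estimate above $L$ implies an index above $w$, and an estimate at most $L$ implies an index below $w+\ell$. Hence
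$$w<\langle a_{\mathcal K},u\rangle<w+2\ell .$$

**Later stages: probing.** On each retained rectangle, draw $m=\lceil M_y/(2k)\rceil$ uniform unit vectors $v_i\perp e$. Set $Y_i=1$ if an $h$-estimate of $a_{\mathcal K}+\rho v_i/2$ exceeds $L$, and $Y_i=0$ otherwise. Let $Z=\sum Y_iv_i$, summed over all rectangles, and let $M=2km$.

Condition on the points $a_{\mathcal K}$ and their levels. The probability that $Y_i=1$ is a nondecreasing function $\psi$ of $X'=\langle v_i,u^\perp\rangle/\|u^\perp\|$. Therefore
$$\mathbb E[Y_iv_i]=\mathbb E[X'\psi(X')]\ u^\perp/\|u^\perp\|,$$
and the coefficient is nonnegative for every rectangle.

On the good rectangle, $|X'|\ge8/(\kappa\sqrt d)$ shifts the index by at least $2\ell$. So $\psi(z)-\psi(-z)\ge1/2$ for $z\ge8/(\kappa\sqrt d)$. This threshold is at most $1/4$, because later stages occur only if $y_1<\kappa/32$. Hence $\mathbb E[X'\psi(X')]\ge c/\sqrt d$. This gives $S\ge cm/\sqrt d$ and proves (9).

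**Total cost.** Each rectangle uses at most $m+C\Lambda\le C\Lambda^2dy^2$ estimates. Each estimate costs regret at most $C\Lambda r/h^2\le C\Lambda^2\tau_\epsilon/(dy^2)$. There are $O(\Lambda)$ rectangles per stage and $O(\Lambda)$ stages, so the total is at most $C\Lambda^6\tau_\epsilon$.

A union bound over the estimates in steps 1–3 and the uses of (6) bounds the failure probability by $1/T$. ∎

### C.3 Proof of the Upper Bound in Thm. 3.1

The learner knows which term of $\Psi$ is smallest, so we treat the terms separately. The bound $2T$ is trivial.

**The second term.** For $a$ uniform on the sphere, the eigenvalues of $\mathbb E[p(a)aa^\top]$ are
$$\mathbb E[f(X)X^2]\qquad\text{and}\qquad\mathbb E[f(X)(1-X^2)]/(d-1).$$
By association, the first is at least $\frac12\mathbb E[f(|X|)X^2]\ge\bar p/(2d)$. The density of $X$ is symmetric and unimodal, and $f$ is constant on both caps. So $\mathbb E[f(X);\,|X|\le(1+\bar s)/2]\ge\bar p/2$, and the second eigenvalue is at least $c\bar p/d$. Lemma 3.5 gives regret $C\Lambda^2d\sqrt{T/\bar p}$.

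**The third term.** We may assume $d\le T$ and $\tau\le T/2$. Choose $\epsilon$ attaining the infimum in $\tau$ within a factor 2. Then $\tau_\epsilon\le T$ and $\epsilon\ge1/T$.

If $\epsilon\ge1/2$, any unit vector $e$ has $\Delta(e)\le4\epsilon$. Otherwise, Lemma 3.5 with the uniform law finds such an $e$ at regret $C\Lambda^2d^2/(\bar p\epsilon)\le C\Lambda^2\tau$. Prop. 3.6 then finds a plane within distance $\kappa$ of $u$, at regret $C\Lambda^6\tau$.

Let $\zeta$ be uniform on the unit circle of this plane, let $v$ be an independent uniform unit vector, and set $a=(1-\kappa)\zeta+\kappa v$. With probability at least $c$ we have $\langle\zeta,u\rangle\ge1-2\kappa$. In that case $\langle a,u\rangle\ge1-4\kappa=\bar s$ for every $v$. Hence
$$\mathbb E[p(a)aa^\top]\succeq(c\,p_{\max}/d)\,\mathbb I_d .$$
Lemma 3.5 bounds the remaining regret by $C\Lambda^2d\sqrt{T/p_{\max}}$. The failure events contribute $O(1)$. ∎

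## D Proof of Sec. 4 - Multi-threshold Models

### D.1 Proof of Cor. 4.1

We have $\bar p\asymp p_-+\mu(s)p_+$. If $p_+\le2p_-$, both $\Psi$ and the claimed expression are $\asymp\min\{T,d\sqrt{T/p_+}\}$.

Otherwise the jump $h$ of $g$ satisfies $h^2\asymp p_+$, and $\tau\ge1/\mathcal I=1/(\mu(s)h^2)$. If $\mu(s)<1/T$, the third terms of both expressions are at least $cT$, and we are done.

If $\mu(s)\ge1/T$, then $ds^2\le2\Lambda$. In $\tau_1$, the values $y\le s$ contribute at most $2\Lambda/\mathcal I$. For $y>s$, the angle $\pi/2$ gives $\Gamma_1\ge h^2/2$. Thus
$$\tau\le C\Lambda/(\mu(s)p_+)+Cd/p_+ .$$
The last term is negligible, since $\min\{T,d/p_+\}\le d\sqrt{T/p_+}$. ∎

### D.2 Proof of Cor. 4.2

Since $m\le e^{-d/8}$, we have $d=O(\log T)$. Cor. 4.1 gives $R^\star_f=\tilde\Theta(1/m)=\tilde\Theta(T^{3/4})$.

For $\tilde f$, the jump at zero gives $\mathcal I\ge m^{2/3}/2$. By (1), $\tau\le Cd\sqrt T$, so $R^\star_{\tilde f}=\tilde\Theta(\sqrt T)$.

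Now let $\tilde f\le f$ be arbitrary. Every profile satisfies
$$\mathcal I\le\tfrac{\pi^2}4\sup_{z\ge0}\mu(z)f(z)\le\tfrac{\pi^2}4\bar p .$$
Hence $\Psi_{\tilde f}\ge c\min\{T,1/\bar p_{\tilde f}\}\ge c\min\{T,1/\bar p_f\}$. On the other hand, $\Psi_f\le d\sqrt{T\min\{T,1/\bar p_f\}}$. Using $\Psi_{\tilde f}\ge\sqrt T$, we conclude that
$$\Psi_f/\Psi_{\tilde f}\le Cd\sqrt{T/\Psi_{\tilde f}}\le CdT^{1/4}.\qquad∎$$

### D.3 Proof of Cor. 4.3

The ratio bound follows from $0\le g-\tilde g\le d^{-5/2}$ and $\tilde g\ge c/d$. Both profiles have $\bar p\asymp d^{-2}$, $p_{\max}=1$ and $\mathcal I\asymp d^{-5}$. So in both cases $\Psi\asymp\min\{d^6,\tau+d^5\}$.

For $f$, take $x=0$ and $y=1/4$. Then
$$\Gamma_\epsilon(x,y)\le d^{-5}\sup_\varphi\frac{\sin^2\varphi}{1-\cos\varphi}\le2d^{-5}$$
for every $\epsilon$. Hence $\tau\ge cd^6$.

For $\tilde f$, take $\epsilon=1/d$, so that $d^2/(\bar p\epsilon)\asymp d^5$. We check that $dy^2/(\mathcal I+\Gamma_\epsilon(x,y))\le Cd^5$ for all $(x,y)$.

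- If $y\le4/\sqrt d$, the term $\mathcal I$ suffices.
- If $|x|>1/2$, choose $\varphi$ with $x\cos\varphi=1/2$. The large jump is interior to $J_\varphi$, so $\Gamma_\epsilon\ge c$.
- Otherwise, choose $\varphi\le\pi/2$ with $y\sin\varphi=4/\sqrt d$. The interior of $J_\varphi$ contains a jump of height at least $d^{-5/2}$, and $\epsilon+1-\cos\varphi\le17/(dy^2)$. So $\Gamma_\epsilon\ge dy^2/(17d^5)$.

Therefore $\tau\le Cd^5$ for $\tilde f$, and Thm. 3.1 gives both rates. ∎
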